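\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\ER}{Erd\H{o}s--R\'enyi}

\begin{document}
\title{Noise thresholds for canonical labeling of random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A canonical labeling numbers the vertices of a graph so that isomorphic graphs become identical. We ask how much noise such a numbering can survive. Two correlated \ER{} graphs $G(n,\frac dn)$, differing in a fraction $\delta$ of their edges, are numbered separately, and all but $o(n)$ vertices should receive the same number in both. We show that whenever $d\to\infty$ and $d\le n/2$, the critical noise level is $(\log n)^{-1+o(1)}$, with or without a polynomial time bound. We find its exact order in three regimes, and it is not monotone in the density. It is $1/\log n$ when $\log d=o(\sqrt{\log n})$, rises to $\log\log n/\log n$ when $n^\epsilon\le d\le n^{1-\epsilon}$, and falls to $\log\log\log n/(\log n\log\log n)$ for $G(n,\frac12)$. The converse bounds apply to every method that matches vertices by sorting a real-valued signature. In contrast, algorithms that compare the two graphs are known to tolerate constant $\delta$.
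\end{abstract}

\section{Introduction}

The classical way to find an isomorphism between random graphs is to put each graph in a canonical order and pair the vertices in equal positions \cite{BES}. The simplest methods for noisy graph matching do the same, sorting the vertices by degree or by the leading eigenvector. Such methods process each graph once and never look at the other graph. A whole collection of noisy copies is then aligned consistently, and the holders of the copies need not communicate.

Ding, Ma, Wu and Xu \cite[Section 1.3 and Remark 1]{DMWX} point out that sorting degrees or eigenvectors is very fragile. They turn to the degrees of a vertex's neighbors, which give a canonical labeling in the absence of noise. To handle noise, they compute a distance between these degree profiles for every pair of vertices, one from each graph. This step changes both the signature and the kind of algorithm, since the graphs are no longer ordered separately. We ask whether the second change is necessary. Are degrees and eigenvectors merely poor things to sort by? \emph{How much noise can the best canonical labeling tolerate?}

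\subsection{Correlated \ER{} graphs and labelings}

Let $q\le1/2$, $d=nq$ and $0\le\delta\le1-q$. Draw $A\sim G(n,q)$. Form $A'$ by deleting each edge of $A$ with probability $\delta$ and adding each non-edge with probability $q\delta/(1-q)$, independently. The pair $(A,A')$ is exchangeable, and its edge correlation is $\rho=1-\delta/(1-q)\in[0,1]$. Let $B=\pi^*A'$ be $A'$ relabeled by a uniformly random permutation $\pi^*$. This is the model $\mathcal G(n,q;1-\delta)$ of \cite{DMWX}.

\begin{definition}
A \emph{labeling} $\lambda$ assigns a bijection $\lambda_G:[n]\to[n]$ to every graph $G$ on $[n]$. It is \emph{canonical} if the relabeled graph $\lambda_GG$ depends only on the isomorphism class of $G$. For two labelings put
\[
\acc(\lambda,\lambda')=\frac1n\,\E\,\#\{i:\lambda_A(i)=\lambda'_B(\pi^*(i))\},
\qquad \acc^*=\max_{\lambda,\lambda'}\acc(\lambda,\lambda').
\]
\end{definition}

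Sorting any real-valued signature gives a labeling. By averaging, shared or private randomness does not increase $\acc^*$. The maximum is always attained by one deterministic canonical labeling used on both sides (Remark~\ref{rmk:can}).

\subsection{Main results}

\begin{theorem}\label{thm:main}
Fix $\epsilon\in(0,1/2)$ and define
\[
\delta_c=\begin{cases}
\dfrac1{\log n}&\text{if } d\to\infty\text{ and }\log d=o(\sqrt{\log n}),\\[2.5ex]
\dfrac{\log\log n}{\log n}&\text{if } n^\epsilon\le d\le n^{1-\epsilon},\\[2.5ex]
\dfrac{\log\log\log n}{\log n\,\log\log n}&\text{if } q=1/2.
\end{cases}
\]
In each case, $\acc^*\to1$ if $\delta/\delta_c\to0$, and $\acc^*\to0$ if $\delta/\delta_c\to\infty$.
\end{theorem}

When $\delta=\Theta(\delta_c)$, the accuracy stays bounded away from $0$ and $1$ (Remark~\ref{rmk:coarse}), so there is no sharp threshold constant. The next theorem covers all densities, with a gap of at most $(\log\log n)^2$.

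\begin{theorem}\label{thm:all}
Let $d\to\infty$ and $q\le1/2$.
\begin{itemize}
\item If $\delta=o(1/(\log n\log\log n))$, a labeling computed in expected polynomial time from the graph and a shared random seed has expected accuracy $1-o(1)$. If $\log d=o(\sqrt{\log n})$, this holds throughout the optimal range $\delta=o(1/\log n)$.
\item If $\delta=\omega(\log\log n/\log n)$, then $\acc^*\to0$.
\end{itemize}
\end{theorem}

Thus sorting one well-chosen number per vertex matches almost all vertices well beyond the level $\delta\asymp\log^{-2}n$ at which degree profiles are proved to match all of them. On the other hand, no labeling reaches the level $\log^{-2/3}n$ obtained for dense graphs in \cite{DMWX}. We do not determine the exact order between the three regimes, and we do not know whether $\delta_c$ is attainable in polynomial time in the last two.

\subsection{Key algorithmic ideas and techniques for analysis}

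A label carries $\log n$ bits, and both sides must get all of them right. Rounding a noisy statistic to its sign fails with probability about $\sqrt\delta$, so rounding $\log n$ statistics separately needs $\delta\ll\log^{-2}n$. We instead give each vertex a distribution over names and round it in one step by correlated sampling. Squared errors then add. The threshold depends on how many edges are needed to specify $\log n$ bits in a permutation-invariant way.

\begin{itemize}
\item In a sparse graph, few cycles of length about $\log n/\log d$ pass through a vertex. Following them picks out an ordered list of vertices at a cost of one edge each, and their degrees supply the bits.
\item For polynomial degrees, a vertex lies in rare subgraphs with $O(\log n/\log\log n)$ edges. The isomorphism type of such a subgraph already identifies the vertex.
\item In $G(n,1/2)$ no subgraph that small is rare. We use signed counts of polylogarithmically many rooted graphs, which need about $\log\log n/\log\log\log n$ edges each.
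\end{itemize}

The converse bounds show that a label has little low-degree Fourier weight. In the first two regimes, counting isomorphism types suffices. The dense case is harder. We cut each Fourier character at a few anchor vertices into small and large pieces. The small pieces have too few types to carry $\log n$ bits. For the large pieces we prove a fourth moment bound that is exponential only in their number, regardless of their sizes.

\subsection{Further related work}

\paragraph{Canonical labeling under noise.}
The closest works are those of Mitzenmacher and Morgan \cite{MM} and Dai, Cullina, Kiyavash and Grossglauser \cite{DCKG}, which study the robustness of the signatures of \cite{BES}. Both compare signatures across the two graphs, and the exact recovery guarantee of \cite{DCKG} needs $\delta=o(q^4/\log^6n)$. For Gaussian matrices, eigenvector sorting is known to fail at polynomially small noise \cite{GLM}. Smoothed analysis \cite{GRS,AKM} asks whether a perturbed graph can be labeled efficiently, but does not compare its labels with those of the original. We know of no earlier study of the optimum over all labelings.

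\paragraph{Graph matching.}
Algorithms that see both graphs succeed at constant noise \cite{MRT,MWXY,DL}, and for almost exact recovery in sparse graphs they do so in almost quadratic time \cite{CWY}. Theorem~\ref{thm:all} separates these algorithms from all labelings. We borrow the use of rare subgraphs from Barak et al.\ \cite{BCL}, and signed tree counts computed by color coding from Mao, Wu, Xu and Yu \cite{MWXY}. Our templates resemble the balanced graphs of \cite{RV}.

\paragraph{Common randomness.}
Bogdanov and Mossel \cite{BM} bound the probability that two parties with correlated bits agree on a uniform string. For $q=1/2$ their argument gives $\acc^*\le n^{-\delta/(1-\delta)}$, which excludes $\delta\gg1/\log n$. Theorem~\ref{thm:main} shows that the true threshold is of smaller order. Correlated sampling is from \cite{KT,Hol}, and its combination with Hellinger distance is from \cite{BHH}. Bourgain and Kalai \cite{BK} used symmetry to limit low-degree Fourier weight, and overly dense Fourier characters are discarded in a related way in \cite{DDL}.

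\subsection{Notation and organization}

A graph $H$ is identified with its edge set, and $V(H)$ is its set of non-isolated vertices. We write $|x|$ and $|x|_4$ for the $\ell_2$ and $\ell_4$ norms of a vector, and $\|f\|^2=\E f(A)^2$. Let $\chi_e(A)=(A_e-q)/\sqrt{q(1-q)}$ and $\chi_H=\prod_{e\in H}\chi_e$. The $\chi_H$ form an orthonormal basis, with coefficients $\hat f(H)$, and
\begin{equation}\label{eq:noise}
\E\chi_H(A)\chi_{H'}(A')=\rho^{|H|}\mathbf 1_{H=H'},\qquad \delta\le1-\rho\le2\delta .
\end{equation}
Logarithms are natural and $n$ is large. ``With high probability'' means with probability $1-o(1)$. Running times count real arithmetic at unit cost, and their exponents are not optimized.

Section~\ref{sec:warm} explains the rounding step. Section~\ref{sec:alg} gives the three constructions and the converse bounds, and Section~\ref{sec:pf} proves them. The parameters of each construction are local to it.

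\section{Warm-up: From random names to labelings}\label{sec:warm}

A \emph{naming rule} assigns to each graph $G$ and vertex $i$ a distribution $P_{G,i}$ on a finite set $\mathcal Y$. It may use a shared random seed. Define
\[
\ov(G,i)=\sum_{y\in\mathcal Y}\min\Big\{P_{G,i}(y),\ \max_{j\ne i}P_{G,j}(y)\Big\}.
\]
We need one condition for true pairs of vertices and one for fake pairs:
\[
\text{(T)}\quad\frac1n\sum_i\E\,\TV(P_{A,i},P_{B,\pi^*(i)})\to0,
\qquad
\text{(F)}\quad\frac1n\sum_i\E\,\ov(A,i)\to0 .
\]

\begin{algo}[Rounding]\label{alg:round}
The seed contains independent uniform points $(y_t,u_t)\in\mathcal Y\times[0,1]$ and independent uniform rankings $R_t$ of $[n]$, for $t\ge1$.
\begin{enumerate}
\item The \emph{ticket} of vertex $i$ is the least $t$ with $u_t\le P_{G,i}(y_t)$.
\item Process in increasing order the tickets held by exactly one vertex. The holder of $t$ receives the unused label that comes first in $R_t$.
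\item Give the remaining labels to the remaining vertices arbitrarily.
\end{enumerate}
\end{algo}

Step 1 is correlated sampling, and step 2 is in the spirit of history-independent hashing \cite{NT}. The expected time is polynomial in $n$ and $|\mathcal Y|$.

\begin{lemma}\label{lmm:round}
Under {\rm(T)} and {\rm(F)}, Algorithm~\ref{alg:round} has expected accuracy $1-o(1)$.
\end{lemma}

\begin{proof}
The first point under $\max(P,P')$ lies under $\min(P,P')$ with probability $(1-\TV)/(1+\TV)$. So $P$ and $P'$ get different tickets with probability at most $2\TV(P,P')$. The point accepted by $i$ is uniform under $P_{G,i}$, so $i$ shares its ticket with probability at most $\ov(G,i)$. Hence, for all but an expected $o(n)$ vertices $i$, the tickets of $i$ in $A$ and of $\pi^*(i)$ in $B$ are equal and unshared. Let $S_A,S_B$ be the sets of unshared tickets and $b=|S_A\triangle S_B|$. Then $\E b=o(n)$.

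Condition on the tickets and run step 2 on both sides in parallel, with sets $F,F'$ of unused labels. A ticket in $S_A\triangle S_B$ increases $|F\triangle F'|$ by at most one. A common ticket does not increase it: if the two chosen labels differ, the better ranked one was in $F\triangle F'$ and leaves that set. So $|F\triangle F'|\le b$ throughout. A common ticket gets different labels with conditional probability $|F\triangle F'|/|F\cup F'|\le\min(1,b/|F|)$. The expected number of such tickets is at most $\sum_{j\le n}\sqrt{b/j}\le2\sqrt{nb}$, which has mean $o(n)$.
\end{proof}

To turn real statistics into names, for $z\in[-\frac12,\frac12]^k$ let $Q_z$ be the product distribution on $\{\pm1\}^k$ with mean $z$. Then
\begin{equation}\label{eq:soft}
\TV(Q_z,Q_{z'})\le|z-z'|,\qquad\sum_y\min\{Q_z(y),Q_{z'}(y)\}\le e^{-|z-z'|^2/8}.
\end{equation}
Indeed, $\beta=\sum_y\sqrt{Q_z(y)Q_{z'}(y)}$ equals $\prod_a\cos\frac12(\arcsin z_a-\arcsin z'_a)$, which lies between $1-|z-z'|^2/6$ and $e^{-|z-z'|^2/8}$. The two left sides in \eqref{eq:soft} are at most $\sqrt{2(1-\beta)}$ and $\beta$, respectively.

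\section{Labeling algorithms for correlated \ER{} graphs}\label{sec:alg}

\subsection{Preliminary definitions}

Let $T$ be a graph with root $0$. An \emph{embedding of $T$ at $i$} in $G$ is an injection $\phi:V(T)\to[n]$ with $\phi(0)=i$ and $\phi(T)\subset G$. If a rule below finds no embedding at $i$, then $P_{G,i}$ is the point mass at a dummy name. Apart from the color coding in Section~\ref{sec:pfcount}, our rules commute with relabeling. It therefore suffices to check (T) and (F) for $i=1$ and $B=A'$.

\subsection{Sparse graphs: Degrees along cycles}

Let $\ell$ be the integer for which $\mu=d^\ell/n$ lies in $[d,d^2)$, and let $r=\lceil4000\log d\rceil$. The \emph{flower} $T$ consists of $r$ cycles of length $\ell$, its \emph{petals}, which share only the root. Number its other vertices $1,\dots,k$, where $k=r(\ell-1)$. In the range of Theorem~\ref{thm:flower} below, $4000\log n\le k=O(\log n)$.

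\begin{algo}[Names from degrees along cycles]\label{alg:flower}
Let $z_G(j)$ be $(\deg_G(j)-(n-1)q)/\sqrt d$, clipped to $[-\frac12,\frac12]$. For an embedding $\phi$ of the flower put $z_G^\phi=(z_G(\phi(a)))_{a\in[k]}$. Let $P_{G,i}$ be the average of $Q_{z_G^\phi}$ over all embeddings at $i$.
\end{algo}

\begin{theorem}[Guarantee for Algorithm~\ref{alg:flower}]\label{thm:flower}
Suppose $d\to\infty$, $\log d=o(\sqrt{\log n})$ and $\delta=o(1/\log n)$. Then {\rm(T)} and {\rm(F)} hold, and the rule is computable in expected polynomial time.
\end{theorem}

\subsection{Polynomial degrees: Rare subgraphs}

Write $q=n^{-1/\gamma}$, so that $\epsilon\le1/\gamma\le1-\epsilon$. Let $k$ be the least even integer with $\epsilon k\log k\ge6\log n$, so $k=\Theta(\log n/\log\log n)$. Put
\[
m=\lceil\gamma(k+1)\rceil,\qquad x=m-k,\qquad r=\lceil6/\epsilon\rceil .
\]
Define $h_1,\dots,h_k$ by $h_1+\dots+h_a=\lfloor2xa/k\rfloor$. A \emph{branch} is a simple graph formed by the path $0,1,\dots,k$ and $x$ further edges, called \emph{chords}. Every chord joins $\{1,\dots,k/2\}$ to $\{k/2+1,\dots,k\}$, and vertex $a$ lies in $h_a$ chords. A \emph{template} is an ordered $r$-tuple of branches glued at the root $0$.

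\begin{algo}[Names from rare subgraphs]\label{alg:rare}
Choose uniformly a pair $(T,\phi)$, where $T$ is a template and $\phi$ is an embedding of $T$ at $i$ in $G$. Let $P_{G,i}$ be the law of $T$.
\end{algo}

\begin{theorem}[Guarantee for Algorithm~\ref{alg:rare}]\label{thm:rare}
If $n^\epsilon\le d\le n^{1-\epsilon}$ and $\delta=o(\log\log n/\log n)$, then {\rm(T)} and {\rm(F)} hold.
\end{theorem}

\subsection{Dense graphs: Signed subgraph counts}

Let $\mathcal H$ consist of $N=\lceil\log^3n\rceil$ pairwise non-isomorphic connected rooted graphs, each with $K$ edges and a root of degree one. We use two choices.
\begin{itemize}
\item \emph{Trees.} There are at least $2^{K-2}$ such trees, so we can take $K=O(\log\log n)$.
\item \emph{General graphs.} For large $j$, adding $2j$ edges to a path on $j$ vertices gives at least $(j/5)^{2j}/j!\ge(j/25)^j$ isomorphism types. Attaching a root, we can take $K=3j=O(\log\log n/\log\log\log n)$.
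\end{itemize}
Let $O(T,i)$ be the set of copies of $T$ in the complete graph with root at $i$, and put
\[
X_T(i)=|O(T,i)|^{-1/2}\sum_{H\in O(T,i)}\chi_H(G),\qquad x_G(i)=N^{-1/2}(X_T(i))_{T\in\mathcal H}.
\]
We compress this vector with random Fourier features \cite{RR}.

\begin{algo}[Names from signed counts]\label{alg:count}
Let $k=\lceil C\log n\rceil$ for a large constant $C$. The seed contains independent $\xi_a\sim\mathcal N(0,I_N)$ and uniform $\omega_a\in[0,2\pi]$, for $a\in[k]$. Let $P_{G,i}=Q_z$, where $z_a=\frac12\cos(\langle\xi_a,x_G(i)\rangle+\omega_a)$.
\end{algo}

\begin{theorem}[Guarantee for Algorithm~\ref{alg:count}]\label{thm:count}
Suppose that $q=1/2$, or that $\mathcal H$ consists of trees and $\log d\ge(\log\log n)^3$. If $\delta=o(1/(K\log n))$, then {\rm(T)} and {\rm(F)} hold. For trees they also hold for an approximation of the rule that is computable in polynomial time.
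\end{theorem}

\subsection{Converse bounds}

\begin{theorem}\label{thm:conv}
There is an absolute constant $c>0$ such that $\acc^*\le n^{-c}+e^{-\delta D}$ in each of the following cases:
\[
\text{\rm(a)}\ \ d\ge1,\ \ D=\frac{c\log n}{1+\frac{\log d}{\log n}\log\log n};
\qquad
\text{\rm(b)}\ \ q=\frac12,\ \ D=\frac{c\log n\log\log n}{\log\log\log n}.
\]
\end{theorem}

Theorem~\ref{thm:main} follows from Lemma~\ref{lmm:round} and Theorems~\ref{thm:flower}--\ref{thm:conv}. For Theorem~\ref{thm:all}, use Algorithm~\ref{alg:flower} when $\log d\le(\log n)^{1/3}$ and Algorithm~\ref{alg:count} with trees otherwise. Its optimal sparse range is Theorem~\ref{thm:flower}, and its converse is case (a).

\section{Analysis}\label{sec:pf}

The first two proofs share an observation. Let $\mathcal C$ be a finite set of objects, each carrying a set of at most $M$ vertex pairs. Let $\mathcal C(G)$ consist of the objects whose pairs are all edges of $G$. For nonempty sets $S,S'$, the uniform distributions satisfy $\TV\le|S\setminus S'|/|S|+|S'\setminus S|/|S'|$. Given $A$, each member of $\mathcal C(A)$ is lost in $A'$ with probability at most $M\delta$. By exchangeability, setting $\TV=1$ if either set is empty,
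\begin{equation}\label{eq:copies}
\E\,\TV\big(\mathrm{Unif}\,\mathcal C(A),\mathrm{Unif}\,\mathcal C(A')\big)\le2M\delta+2\PP\{\mathcal C(A)=\emptyset\}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:flower}}

Let $Z_j$ be the number of embeddings of the flower at $j$ in $A$. Then $\E Z_j=(1-o(1))\mu^r$, and $\mu^r=e^{O(\log^2d)}=n^{o(1)}$.

\begin{lemma}\label{lmm:flower}
Uniformly over injections $\phi$ and vertices $j$, we have $\E[Z_j\mid\phi(T)\subset A]\le(1+o(1))\mu^r$.
\end{lemma}

\begin{proof}
Petals are edge-disjoint, so the left side is at most $\Sigma^r$, where $\Sigma=\sum_Cq^{|C\setminus\phi(T)|}$ runs over oriented $\ell$-cycles starting at $j$. At most $2r$ of these lie in $\phi(T)$. Classify the others by their maximal runs of consecutive steps in $\phi(T)$, and compare with the unconstrained weight $n^{\ell-1}q^\ell=\mu$.

At most $4r$ paths of a given length in $\phi(T)$ start at a given vertex. An initial or final run of $t$ steps therefore multiplies the weight by at most $4r/d^t$. Any other run of $t$ steps multiplies it by at most $4r(k+1)/(nd^t)$. Summed over $t$ and the position of the run, the latter factor is at most $r/d$. Hence
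\[
\Sigma\le2r+\mu\,\frac{(1+8r/d)^2}{1-r/d}=\mu(1+O(r/d)),
\]
and the lemma follows because $r^2/d\to0$.
\end{proof}

By the second moment method, $Z_1>0$ with high probability.

\paragraph{True pairs.}
Let $u,u'$ be the unclipped standardized degrees of a vertex $j$ in $A,A'$. Given $A$, the variable $u'$ has mean $\rho u$ and variance at most $\delta(3+|u|)$. Thus $\E[(u-u')^2\mid A]\le8\delta\max(1,u^2)$. If $|u|>1$, the clipped values can differ only when $|u-u'|\ge|u|/2$. So in all cases $|z_A(j)-z_{A'}(j)|\le2|u-u'|/\max(1,|u|)$, and
\[
\E[(z_A(j)-z_{A'}(j))^2\mid A]\le32\delta\qquad\text{for every $A$ and $j$}.
\]
First replace $z_A$ by $z_{A'}$ in $P_{A,1}$, using \eqref{eq:soft}. Then replace the embeddings in $A$ by those in $A'$, using \eqref{eq:copies}. This gives $\E\,\TV(P_{A,1},P_{A',1})\le\sqrt{32k\delta}+2r\ell\delta+o(1)=o(1)$.

\paragraph{Fake pairs.}
Consider pairs of embeddings $(\phi,\psi)$ in $A$ with $\phi(0)=1\ne\psi(0)$. By Lemma~\ref{lmm:flower}, their expected number is at most $n^{1+o(1)}$. We claim that with high probability all of them satisfy
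\begin{equation}\label{eq:sep}
|z_A^\phi-z_A^\psi|^2\ge k/200 .
\end{equation}
Given this and $Z_1>0$, \eqref{eq:soft} bounds $\ov(A,1)$ by the number of pairs times $e^{-k/1600}\le n^{-2}$, which proves (F).

An \emph{ear} of a cycle is a path between two of its vertices that shares no edge and no other vertex with it. The expected number of $\ell$-cycles through vertex $1$ with an ear of length at most $\ell/2+1$ is at most $\mu\ell^2\sum_{t\le\ell/2+1}d^t/n=n^{-1/2+o(1)}$. Suppose there is none, and compare the images of a petal under $\phi$ and $\psi$. If they are the same cycle, the two maps differ by a nontrivial symmetry of the cycle and agree in at most two positions. If they are different cycles, then either they share at most one vertex or the second contains an ear of the first. In both cases more than $\ell/2$ vertices of the second lie off the first. Therefore $\phi(a)\ne\psi(a)$ for at least $k/3$ positions $a\in[k]$.

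Now fix two injections with this property and condition only on their both being embeddings. Each pair $\{\phi(a),\psi(a)\}$ meets at most two others, so we can select at least $k/9$ disjoint pairs of distinct vertices. Let $V$ be the union of the two images. Except with probability $(|V|^2q)^3=n^{-3+o(1)}$, at most two further edges lie inside $V$. Then each vertex has at most $4r+2=o(\sqrt d)$ neighbors in $V$.

The numbers of neighbors outside $V$ are independent $\mathrm{Bin}(n-|V|,q)$ variables, independent of the edges inside $V$. By the central limit theorem, each selected pair has $z_A(\phi(a))=\frac12$ and $z_A(\psi(a))=-\frac12$ with probability at least $1/11$, independently. By the Chernoff bound, \eqref{eq:sep} fails with conditional probability at most $n^{-3+o(1)}+e^{-k/800}$. Multiplying by $n^{1+o(1)}$ proves the claim.

\paragraph{Running time.}
Depth-first search, one petal at a time, visits an expected $n^{2+o(1)}$ partial embeddings, and $|\mathcal Y|=2^k+1=n^{O(1)}$. \qed

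\subsection{Proof of Theorem~\ref{thm:rare}}

Constants may depend on $\epsilon$. Note that $e^{O(k)}=n^{o(1)}$, $x\ge\epsilon k$ and $h_a\le2/\epsilon$. In particular, every non-root vertex of a template has degree less than $r$.

For bounded degrees, a uniform bipartite pairing of half-edges has no multiple edge with probability bounded away from zero \cite{BBK}. It contains $\{k/2,k/2+1\}$ with probability $O(1/k)$. Conditioning on avoiding both gives a uniform branch. Since $x!/(x-j)!\ge(x/e)^j$, it follows that
\begin{equation}\label{eq:chords}
\PP\{\text{a uniform template contains $j$ given chords}\}\le e^{O(k)}k^{-j}.
\end{equation}

For a subgraph $F$ of a template, let $v(F)$ be its number of non-root vertices and $\Delta(F)=v(F)-|F|/\gamma$, so that $n^{v(F)}q^{|F|}=n^{\Delta(F)}$. A whole branch has $\Delta_0=k-m/\gamma\in[-2,-1]$. The path edges of $F$ split $V(F)\cup\{0\}$ into the component of the root and $t(F)$ other intervals, possibly single vertices.

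Writing $v=v(F)$ and $t=t(F)$, the graph $F$ has $v-t$ path edges. The sum of $h_a$ over an interval $I$ is at most $2x|I|/k+1$, and at most $2x|I|/k$ if $I$ starts at $1$. So $F$ has at most $xv/k+t/2$ chords. Hence $|F|\le mv/k-t/2$, and
\begin{equation}\label{eq:bal}
\Delta(F)\ge\Delta_0\,v(F)/k+\epsilon\,t(F)/2 .
\end{equation}

\paragraph{True pairs.}
Let $Z$ be the number of pairs $(T,\phi)$ with $\phi$ an embedding at $1$ in $A$. Let $T'$ be a uniform template and $\psi$ a uniform injection with $\psi(0)=1$. Then
\begin{equation}\label{eq:second}
\frac{\E Z^2}{(\E Z)^2}\le1+\max_{T,\phi}\sum_{\emptyset\ne F\subset T}q^{-|F|}\,\PP\{\phi(F)\subset\psi(T')\}.
\end{equation}
To bound a term, first choose which edges of $\phi(F)$ are path edges of $\psi(T')$, in $e^{O(k)}$ ways. Suppose these leave $t'$ components besides that of the root. The preimages under $\psi$ of the vertices of $\phi(F)$ can then be chosen in $e^{O(k)}k^{t'}$ ways, and each choice has probability at most $(2/n)^v$. The other $|F|-v+t'$ edges must be chords. By \eqref{eq:chords}, the term is at most
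\[
n^{o(1)}\,n^{-\Delta(F)}k^{v-|F|}\le n^{o(1)}(k/n)^{\Delta(F)}k^{-\epsilon|F|}\le n^{o(1)}(k/n)^{\epsilon t/2}\,n^{-v/k}.
\]
The last step uses \eqref{eq:bal}, $|F|\ge v/2$ and $k^{\epsilon/2}\ge n^{3/k}$. If $t\ge1$ or $v\ge k/2$, the term is at most $n^{-\epsilon/2+o(1)}$. Otherwise $F$ reaches the second half of no branch, so it has no chords and $|F|=v$. The first expression is then $n^{o(1)}d^{-v}\le n^{-\epsilon+o(1)}$.

There are $2^{rm}=n^{o(1)}$ terms in \eqref{eq:second}, so $Z/\E Z\to1$ in probability. Since $rm\delta\to0$, condition (T) follows from \eqref{eq:copies}.

\paragraph{Fake pairs.}
Fix $(T,\phi)$ with $\phi(0)=1$ and condition on $\phi(T)\subset A$. We show that the expected number of embeddings $\psi$ of $T$ with $\psi(0)\ne1$ is $o(1)$, uniformly. Group the injections $\psi$ by $F=\{e\in T:\psi(e)\in\phi(T)\}$, and let $F_1,\dots,F_r$ be the parts of $F$ in the branches.

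Given $\psi(0)$, there are $e^{O(k)}k^{t(F)}$ choices of $\psi$ on $V(F)$. This is because $\phi(T)$ has bounded degrees and at most $t(F)$ components of $F$ avoid the root. By \eqref{eq:bal}, the contribution of given $F$ and $\psi(0)$ is at most
\[
n^{o(1)}\prod_{b=1}^rk^{t(F_b)}n^{\Delta_0-\Delta(F_b)}\le n^{o(1)}\prod_{b=1}^rn^{-(1-v(F_b)/k)-\epsilon t(F_b)/3}.
\]
Every factor of the last product is at most $1$. If $F_b$ lacks the edge at the root, then $v(F_b)=0$ or $t(F_b)\ge1$, and its factor is at most $n^{-\epsilon/3}$.

If $\psi(0)\notin V(\phi(T))$, all $r$ root edges are missing, and the total over such $\psi(0)$ is $n^{1-r\epsilon/3+o(1)}\le n^{-1+o(1)}$. Otherwise $\psi(0)$ is one of $rk$ vertices of degree less than $r$ in $\phi(T)$. Then some root edge is missing, and the total is at most $n^{-\epsilon/3+o(1)}$. Summing over the $n^{o(1)}$ choices of $F$ gives $o(1)$.

Thus the expected number of pairs counted by $Z$ whose template also embeds at another vertex is $o(\E Z)$. Their proportion among all $Z$ pairs bounds $\ov(A,1)$, and (F) follows. \qed

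\subsection{Proof of Theorem~\ref{thm:count}}\label{sec:pfcount}

\begin{lemma}\label{lmm:mom}
Let $m\le5\log n$, $T_1,\dots,T_m\in\mathcal H$ and $i_1,\dots,i_m\in\{1,2\}$. With $\eta=d^{-1/7}$,
\[
\Big|\E\prod_{a=1}^mX_{T_a}(i_a)\Big|\le\sum_\Pi\eta^{m-2|\Pi|},
\]
where $\Pi$ runs over the partial pairings of $[m]$ in which paired indices have the same $(T_a,i_a)$.
\end{lemma}

\begin{proof}
Expand the product over copies $H_a\in O(T_a,i_a)$. Only tuples that cover each of their edges at least twice contribute. Call $a$ \emph{plain} if $H_a$ contains only one of the vertices $1,2$, and each of its other vertices lies in exactly two copies. Those two copies then have the same edges at that vertex. Since $H_a-i_a$ is connected, the second copy is always the same $H_b$, and $H_a\subset H_b$. Both have $K$ edges, so $H_a=H_b$ and $(T_a,i_a)=(T_b,i_b)$. The plain indices therefore form a pairing $\Pi$. Each pair shares no edge with other copies, and summing over its position contributes at most $1$.

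Suppose the other $j$ copies have $v^*$ non-root vertices counted with multiplicity, and cover $v$ distinct vertices outside $\{1,2\}$. Each of the latter is covered at least twice. Each of the $j$ copies contains both $1$ and $2$, or one of these $v$ vertices that is covered at least three times. Hence $v^*-2v\ge j/3$.

Write the sums over these copies as sums over injections. The normalization is at most $2^jn^{-v^*/2}$. There are at most $(mK+2)^{jK}$ patterns of coincidences, each with at most $n^v$ placements. If $q=1/2$, each expectation is at most $1$. For trees, $v^*=jK$ and the union has at least $v$ edges. Since $|\E\chi_e^s|\le q^{1-s/2}$ for $s\ge2$, each expectation is then at most $q^{v-v^*/2}$ in absolute value. In both cases the total is at most $(2(mK+2)^Kd^{-1/6})^j\le\eta^j$.
\end{proof}

The lemma gives $\E|x_A(1)|^4\le1+o(1)$. As $\E|x_A(1)|^2=1$, we get $|x_A(1)|\to1$ in probability. Next let $r=\lceil\log n\rceil$ and expand $\E(\sum_TX_T(1)X_T(2))^{2r}$. There are at most $(16r)^{2r}$ partial pairings of the $4r$ factors. One that leaves $j$ factors unpaired has at least $r-j/2$ pairs at root $1$, so it is compatible with at most $N^{r+j/2}$ choices of the graphs. Since $\eta\sqrt N\le1$, the moment is at most $(256r^2N)^r$. Therefore
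\[
\PP\{|\langle x_A(1),x_A(2)\rangle|>1/8\}\le(2^{14}r^2/N)^r\le n^{-2}.
\]
So with high probability $|x_A(1)-x_A(j)|^2\ge1/2$ for all $j\ne1$.

For fixed vectors $x,x'$, the features satisfy $\E(z_a-z_a')^2=\frac14(1-e^{-|x-x'|^2/2})$. If $|x-x'|^2\ge1/3$, this is bounded below. Independence over $a$ then gives $\E e^{-|z-z'|^2/8}\le n^{-2}$ for large $C$, and (F) follows from \eqref{eq:soft}. By \eqref{eq:noise}, $\E|x_A(1)-x_{A'}(1)|^2=2(1-\rho^K)\le4K\delta$. So \eqref{eq:soft} also gives $\E\,\TV(P_{A,1},P_{A',1})\le\sqrt{kK\delta}\to0$, which is (T).

For trees, color $[n]$ uniformly with $K+1$ colors. A copy has all colors distinct with a fixed probability $p_K\ge e^{-K-1}$. The sum of $\chi_H$ over such copies is computed by dynamic programming in time $e^{O(K)}n^{O(1)}$ \cite{AYZ,MWXY}. Divide by $p_K$ and average over $n^2$ independent colorings to obtain $\tilde x_G(i)$. By orthonormality, $\E|\tilde x_A(i)-x_A(i)|^2\le e^{K+1}n^{-2}$, and likewise for $B$. With high probability all the errors are $o(1)$, and their mean square is $o(1/k)$. So the preceding paragraph applies to $\tilde x$. Finally, $|\mathcal Y|=2^k=n^{O(1)}$. \qed

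\subsection{Proof of Theorem~\ref{thm:conv}(a)}

Given a labeling $\lambda$, let $f_y(G)=\PP\{\lambda_{\tau G}(\tau(1))=y\}$ for a uniform permutation $\tau$. Then
\[
f_y\ge0,\qquad\sum_yf_y=1,\qquad\|f_y\|^2\le\E f_y=1/n,
\]
and each $f_y$ is invariant under the permutations that fix vertex $1$. Define $f'$ from $\lambda'$ in the same way. For uniform $i$, the tuple $(A,i,B,\pi^*(i))$ has the law of $(\tau A,\tau(1),\tau'A',\tau'(1))$, where $\tau,\tau'$ are independent and uniform. By \eqref{eq:noise},
\begin{equation}\label{eq:acc}
\acc(\lambda,\lambda')=\sum_H\rho^{|H|}\sum_y\hat f_y(H)\hat f'_y(H).
\end{equation}
This form is positive semidefinite, so by Cauchy--Schwarz we may take $\lambda'=\lambda$. Put $w(H)=\sum_y\hat f_y(H)^2$ and $W_D=\sum_{|H|\le D}w(H)$. As $\sum_Hw(H)\le1$, we have $\acc(\lambda,\lambda)\le W_D+e^{-\delta D}$. In both parts of the theorem it remains to show that $W_D\le n^{-c}$.

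Let $O$ be an orbit of graphs under the permutations fixing $1$, and let $\varphi=|O|^{-1/2}\sum_{H\in O}\chi_H$. Since $\hat f_y$ is constant on $O$,
\begin{equation}\label{eq:orbit}
\sum_{H\in O}w(H)=\sum_y(\E f_y\varphi)^2\le\sum_y\E f_y\cdot\E f_y\varphi^2=\frac1n .
\end{equation}
For any graph $F$, let $\E_F$ average over the pairs in $F$. Parseval's identity gives
\begin{equation}\label{eq:spread}
\sum_{H\supset F}w(H)=\E\sum_y(\E_Ff_y\chi_F)^2\le\E\Big(\sum_y\E_Ff_y|\chi_F|\Big)^2=(\E|\chi_F|)^2\le(4q)^{|F|}.
\end{equation}

Let $H^+$ be the union of the components of $H$ that have more edges than vertices, and let $s(H)=|H^+|-|V(H^+)|$. If $s(H)=s$, then $H^+$ has at most $s$ components, so it is a forest plus at most $2s$ edges. There are $e^{O(D)}$ unlabeled graphs with at most $D$ edges and at most one cycle per component. So the graphs with $|H|\le D$ and $s(H)=s$ form at most $C^D(2D)^{4s}$ orbits, for an absolute constant $C$. Apply \eqref{eq:orbit} to these orbits, or \eqref{eq:spread} to all possible $F=H^+$. The total weight of these graphs is at most
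\[
C^D(2D)^{4s}\min\{n^{-1},\,(4d)^Dn^{-s}\}.
\]
Let $s_0=1+4D\log(4Cd)/\log n$. For $s\ge s_0$ the second bound is at most $n^{-s/2}$. For $s<s_0$ the first bounds sum to $n^{-1}e^{O(D+s_0\log\log n)}=n^{-1+O(c)+o(1)}$. For small $c$ we get $W_D=O(n^{-1/2})$. \qed

\begin{remark}[One canonical labeling suffices]\label{rmk:can}
Given $\lambda$, choose a uniform member $G_0$ of each isomorphism class. Label each $G$ in that class by $\lambda_{G_0}\circ\tau$, where $\tau$ is a uniform isomorphism from $G$ to $G_0$. This random labeling is canonical, and its functions $f_y$ average to those of $\lambda$. By convexity of the quadratic form \eqref{eq:acc}, some realization is at least as accurate as $\lambda$.
\end{remark}

\begin{remark}[The transition is gradual]\label{rmk:coarse}
By Theorem~\ref{thm:main} and a diagonal argument, $\acc^*\ge1/2$ at $\delta=c_0\delta_c$ for some constant $c_0>0$ and all large $n$. Jensen's inequality gives $\sum_Hw(H)\rho^{t|H|}\ge(\sum_Hw(H)\rho^{|H|})^t$ for $t\ge1$. So $\acc^*$ is bounded away from $0$ when $\delta=O(\delta_c)$. By Theorem~\ref{thm:conv}, it is bounded away from $1$ when $\delta=\Omega(\delta_c)$.
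\end{remark}

\subsection{Proof of Theorem~\ref{thm:conv}(b)}

Now $\chi_e=\pm1$. It suffices to bound $W_D$ for
\[
K=\Big\lfloor\frac{\log\log n}{9\log\log\log n}\Big\rfloor,\qquad\theta=\frac{\log n}{20},\qquad D=K\theta .
\]
For $U\subset[n]$, the \emph{$U$-pieces} of $H$ are the classes of the finest partition of its edges that keeps together any two edges sharing a vertex outside $U$. Let $b(H,U)$ be their number. A piece is \emph{small} if it has at most $K$ edges, and \emph{large} otherwise. Call $H$ \emph{$U$-tame} if $|H|\le D$ and the union $L$ of its large $U$-pieces satisfies
\begin{equation}\label{eq:tame}
b(L,U\cup W)\le\theta(1+|W|)\qquad\text{for all }W\subset[n].
\end{equation}
Call $M\subset H$ an \emph{anchor} of $H$ if, with $U=V(M)\cup\{1\}$, we have $|U|\le2K^2$, the graph $M$ contains all edges of $H$ inside $U$, and $H$ is $U$-tame. We use two lemmas, proved below.

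\begin{lemma}\label{lmm:anchor}
Every graph with at most $D$ edges has an anchor.
\end{lemma}

\begin{lemma}\label{lmm:four}
Let $|U|\le2K^2$. Let $h=(h_y)_{y\in[n]}$ be functions invariant under the permutations that fix $U$ pointwise. Suppose their Fourier coefficients are supported on $U$-tame graphs with no edge inside $U$. Then, uniformly,
\[
\E|h|_4^2\le n^{-1/12+o(1)}\sum_y\|h_y\|^2+n^{1/12+o(1)}\Big(\sum_y\|h_y\|^4\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:conv}(b)]
Let $g_y=\sum_{|H|\le D}\hat f_y(H)\chi_H$. Then $W_D=\E\sum_yf_yg_y\le\E|g|_4$. Let $a(H)$ be the number of anchors of $H$, let $p=1/(D+1)$, and put
\[
h_{M,y}=\sum_{H:\ M\text{ is an anchor of }H}\frac{\hat f_y(H)}{a(H)\,p^{|M|}(1-p)^{|H\setminus M|}}\,\chi_{H\setminus M}.
\]
An anchor has at most $2K^4$ edges, so $p^{-|M|}(1-p)^{-D}=n^{o(1)}$. Hence
\begin{equation}\label{eq:mass}
\sum_M\|h_{M,y}\|^2\le n^{o(1)}\|f_y\|^2\le n^{-1+o(1)}.
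\end{equation}

Realize $A$ from two independent graphs $A_1,A_2\sim G(n,1/2)$, by copying each pair from $A_1$ with probability $p$ and from $A_2$ otherwise. Then $\E[\chi_e(A_1)\mid A]=p\chi_e(A)$ and $\E[\chi_e(A_2)\mid A]=(1-p)\chi_e(A)$. By Lemma~\ref{lmm:anchor},
\[
g_y(A)=\E[\tilde g_y\mid A],\qquad\text{where}\quad\tilde g_y=\sum_M\chi_M(A_1)\,h_{M,y}(A_2).
\]
Bonami's lemma \cite[Chapter 9]{OD} states that $\E P^4\le9^m(\E P^2)^2$ for a polynomial $P$ of degree at most $m$ in uniform signs. Apply Jensen's inequality, then Bonami's lemma in $A_1$, then the triangle inequality in $\ell_2$:
\[
W_D^2\le\E|\tilde g|_4^2\le n^{o(1)}\,\E\Big(\sum_y\Big(\sum_Mh_{M,y}^2\Big)^2\Big)^{1/2}\le n^{o(1)}\sum_M\E|h_M|_4^2 .
\]

Lemma~\ref{lmm:four} applies to each $h_M=(h_{M,y})_y$ with $U=V(M)\cup\{1\}$. By \eqref{eq:mass}, its first terms sum to at most $n^{-1/12+o(1)}$. For the second terms, note that the graphs $M$ form $2^{O(K^4)}=n^{o(1)}$ orbits under the permutations fixing $1$. On an orbit $O$ the norm $\|h_{M,y}\|$ is constant, so $\|h_{M,y}\|^2\le n^{-1+o(1)}/|O|$. Thus $\sum_{M\in O}(\sum_y\|h_{M,y}\|^4)^{1/2}\le n^{-1/2+o(1)}$. Altogether, $W_D^2\le n^{-1/12+o(1)}$.
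\end{proof}

\subsection{Proofs of Lemmas~\ref{lmm:anchor} and~\ref{lmm:four}}

\begin{proof}[Proof of Lemma~\ref{lmm:anchor}]
Let $U_0$ maximize $b(H,U)-\theta|U|$ among the sets containing $1$. Comparison with $\{1\}$ gives $|U_0|-1\le D/\theta=K$. Removing a vertex $u\ne1$ from $U_0$ merges the pieces that touch $u$. By maximality there are at least $\theta$ of them, so one has at most $D/\theta=K$ edges. Choose one such piece for each $u$, and add its vertices to $U_0$ to form $U$. Then $|U|\le1+K(K+1)\le2K^2$. The set $M$ of edges of $H$ inside $U$ satisfies $V(M)\cup\{1\}=U$.

Each added vertex lies only in its own piece. So the large $U$-pieces are exactly the large $U_0$-pieces, and there are at most $D/K=\theta$ of them. It suffices to check \eqref{eq:tame} for $W\subset V(L)\setminus U$. For such $W$, maximality gives
\[
b(L,U\cup W)-b(L,U)=b(H,U_0\cup W)-b(H,U_0)\le\theta|W|.\qedhere
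\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lmm:four}]
Let $\Gamma$ be the group fixing $U$ pointwise. Write each graph in the support as $S\cup L$, where $S$ is the union of its small pieces and $L$ that of its large pieces. Small pieces have at most $(4K^2)^{2K}\le\sqrt{\log n}$ types under $\Gamma$. The orbit of $S$ is determined by the multiplicities of these types, so there are at most $(D+1)^{\sqrt{\log n}}=n^{o(1)}$ orbits. By the triangle inequality, we may assume that $S$ always lies in one orbit $\sigma$.

By invariance, $\hat h_y(S\cup L)$ then depends only on the orbit of $L$. Write it as $|\sigma|^{-1/2}\hat G_y(L)$, which defines a $\Gamma$-invariant function $G_y$. For each $L$, at least half of the $S\in\sigma$ share no vertex with $L$ outside $U$. Hence $\|G_y\|^2\le2\|h_y\|^2$. With $\Psi=|\sigma|^{-1/2}\sum_{S\in\sigma}\chi_S$ we have
\[
h_y=\Psi G_y-R_y,\qquad R_y=|\sigma|^{-1/2}\sum_{S,L:\ V(S)\cap V(L)\not\subset U}\hat G_y(L)\,\chi_S\chi_L .
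\]
We will show that
\begin{equation}\label{eq:two}
\E\Psi^2G_y^4\le2n^{1/6}\|G_y\|^4,\qquad\E R_y^2\le2n^{-1/12}\|G_y\|^2 .
\end{equation}
This proves the lemma, because $\E\Psi^2=1$ and Cauchy--Schwarz give
\[
\E|h|_4^2\le2\E\Psi^2|G|_4^2+2\E|R|^2\le2\Big(\sum_y\E\Psi^2G_y^4\Big)^{1/2}+2\sum_y\E R_y^2 .
\]

Fix $y$ and drop it from the notation. For $t\in\{2,4\}$, consider the tuples $(H_1,\dots,H_{t+2})$ that cover every edge an even number of times. Let $W$ be the set of vertices outside $U$ that lie in at least three of the graphs. Let $\Sigma_{t,s}$ be the sum of
\[
|\hat\Psi(H_1)\hat\Psi(H_2)\hat G(H_3)\cdots\hat G(H_{t+2})|
\]
over such tuples with $|W|=s$. We claim that
\begin{equation}\label{eq:claim}
\Sigma_{t,s}\le n^{1/6-s/4}\|G\|^t .
\end{equation}

Choose $W$, and for each of its vertices choose three indices of graphs that contain it. There are at most $(20n)^s$ choices. They prescribe sets $W_j\subset V(H_j)\setminus U$ with $\sum_j|W_j|=3s$.

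A covered vertex outside $U\cup W$ lies in exactly two graphs, and these have the same edges at that vertex. So a $(U\cup W)$-piece of $H_j$ that contains such a vertex is also a piece of exactly one other $H_l$. Every other piece is a single edge inside $U\cup W$, and we pair up the graphs that contain it. This gives partitions
\[
H_j=\bigsqcup_{l\ne j}H_{jl},\qquad H_{jl}=H_{lj},
\]
in which each $H_{jl}$ is a union of $(U\cup W)$-pieces of $H_j$. Moreover, a $U$-piece of $H_1$ or $H_2$ that avoids $W$ lies in $H_{12}$. Indeed, it has a vertex outside $U$, so it is also a $U$-piece of its partner. It is small, so the partner is not one of $H_3,\dots,H_{t+2}$.

For $j\le2$, at most $s$ of the $U$-pieces of $H_j$ meet $W$, so $H_j$ has at most $5^{Ks}$ partitions of this kind. For $j\ge3$, \eqref{eq:tame} allows at most $5^{\theta(1+s)}$. Let $F_j((H_{jl})_{l\ne j})$ be the absolute value of the coefficient of $H_j=\bigcup_lH_{jl}$ if the arguments form such a partition and $W_j\subset V(H_j)$, and zero otherwise. In any $\Gamma$-orbit of graphs with at most $D$ edges, the proportion whose vertex set contains $W_j$ is at most $(4D/n)^{|W_j|}$. Thus
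\[
\sum F_j^2\le(4D/n)^{|W_j|}\times\begin{cases}5^{Ks}&j\le2,\\5^{\theta(1+s)}\|G\|^2&j\ge3.\end{cases}
\]
Each variable $H_{jl}$ appears in exactly two of the functions $F_j$. In this situation the generalized Cauchy--Schwarz inequality \cite{Fin} states that $\sum\prod_jF_j\le\prod_j(\sum F_j^2)^{1/2}$. Hence
\[
\Sigma_{t,s}\le(20n)^s\,(4D/n)^{3s/2}\,5^{Ks}\,5^{2\theta(1+s)}\,\|G\|^t .
\]
Since $5^{2\theta}\le n^{1/6}$ and $D^{3/2}5^K=n^{o(1)}$, this proves \eqref{eq:claim}.

A product of characters has mean $1$ if every edge is covered evenly, and mean $0$ otherwise. So $\E\Psi^2G^4\le\sum_{s\ge0}\Sigma_{4,s}$. In every tuple contributing to $\E R^2$, the graph $H_1$ meets $H_3$ outside $U$. If $W$ were empty, we would have $H_1=H_2$, and that vertex would lie in three graphs, a contradiction. So $\E R^2\le\sum_{s\ge1}\Sigma_{2,s}$. Now \eqref{eq:two} follows from \eqref{eq:claim}.
\end{proof}

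\end{document}
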